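\documentclass[11pt]{article}
\usepackage[margin=1in]{geometry}
\usepackage[utf8]{inputenc}
\usepackage{amsmath,amssymb,amsthm,enumerate}

\numberwithin{equation}{section}
\newtheorem{theorem}{Theorem}[section]
\newtheorem{lemma}[theorem]{Lemma}
\newtheorem{proposition}[theorem]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[theorem]{Definition}
\newtheorem{assumption}[theorem]{Assumption}
\newtheorem{remark}[theorem]{Remark}
\newtheorem{example}[theorem]{Example}

\newcommand{\R}{\mathbb{R}}
\newcommand{\N}{\mathbb{N}}
\newcommand{\E}{\mathbb{E}}
\newcommand{\Prob}{\mathbb{P}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Id}{\mathrm{Id}}
\newcommand{\Ideal}{\mathcal{J}}
\DeclareMathOperator{\Cov}{Cov}
\DeclareMathOperator{\Var}{Var}
\DeclareMathOperator{\Tr}{Tr}
\DeclareMathOperator{\Div}{div}

\title{Lower bounds for the Wasserstein turnpike in discrete-time stochastic linear-quadratic optimal control}
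\author{Claude}
\date{Autonomous unpublished manuscript}

\begin{document}
\maketitle

\begin{abstract}
For stochastic linear-quadratic problems with variance penalties and square-integrable additive noise, the Wasserstein turnpike property follows from the mean-square one. We study how much this step loses on the entry arc of optimal trajectories. We assume that the closed-loop eigenvalues of maximal modulus $\rho>0$ are semisimple and excited by the noise, and we split off the means. For initial states that are deterministic, or stationary up to an independent nondegenerate perturbation, the mean-square distance at time $k$ is of order $\rho^k$. We prove that the Wasserstein distance is then at least $c\rho^{2k}I_k^{1/2}$, where $I_k$ is the Fisher information of the stationary law of the dominant modes, smoothed at scale $\rho^k$. Hence the exponent can at most double. For perturbed stationary states the distance is $o(\rho^k)$ if and only if that law has full information dimension, and the lower bound is attained up to a constant if all modes are dominant and the perturbation has fourth moments. For one dominant mode and noise with an exponential moment, we characterize when the distance is $o(\rho^k)$ for all initial states. In a scalar example with coin-tossing noise, the answer depends on the arithmetic of the variance weight.
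\end{abstract}

\section{Introduction}

An optimal control problem (OCP) has the turnpike property if its optimal trajectories stay near a distinguished solution for all but a bounded number of time steps. In deterministic problems this solution is usually a steady state, and the property is closely tied to strict dissipativity \cite{GG,GM}. Since all norms on $\R^n$ are equivalent, the speed at which the turnpike is approached does not depend on the norm.

In stochastic problems the choice of distance matters. Schie{\ss}l, Ou, Faulwasser, Baumann, and Gr\"une \cite{SOFBG} consider linear-quadratic OCPs with variance penalties and non-Gaussian noise. They prove a mean-square turnpike property at a stationary process. From it they deduce a turnpike property of the distributions, because the Wasserstein distance $W_2$ is bounded by the $L^2$ distance. This hierarchy is extended to nonlinear problems in \cite{SBFG}. For related linear-quadratic problems, turnpike estimates in continuous time can be found in \cite{BJ,JJSY,SWY}, and infinite-horizon limits and truncation errors in discrete time in \cite{OSBGF}. We ask whether the distributions can approach the turnpike faster than the paths, and by how much.

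The two extreme cases are known. For Gaussian laws with equal means, the explicit formula for $W_2$ shows that the exponent doubles. More generally, matching moments accelerate the decay of $W_2$ under Gaussian smoothing \cite{CNW}. On the other hand, nothing is gained for coin-tossing noise and the contraction factor $1/2$. This case is computed exactly by Barrera, da Costa, and H\"ogele \cite{BCH}, whose ergodicity bounds for autoregressive processes are the closest earlier work. To our knowledge, no criterion deciding between these behaviors for general noise has been given.

We provide such a criterion under the assumption that the $d$ closed-loop eigenvalues of maximal modulus $\rho>0$ are semisimple and excited by the noise. Let $\nu$ be the stationary law of these modes, and let $w(k)$ be the Wasserstein distance between the centered optimal state and the centered turnpike, in the limit of long horizons. The main result, Theorem~\ref{thm:main}, is the lower bound
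\[
  w(k)\ge c\,\rho^{2k}\,I\big(\nu*\mathcal N(0,\rho^{2k}\Id)\big)^{1/2},
\]
where $I$ denotes Fisher information. It holds for every square-integrable noise law, and for deterministic as well as perturbed stationary initial states. For the latter it is sharp up to a constant if $d=n$ and the perturbation has fourth moments. We draw three consequences.

First, for perturbed stationary states with fourth moments of the perturbation, the ratio $w(k)/\rho^k$ tends to zero, is square summable, or decays exponentially exactly when $\nu$ has full dimension, finite differential entropy, or a density whose square root is H\"older continuous in $L^2$, respectively (Theorem~\ref{thm:rates}). Second, if $d=1$ and the noise has an exponential moment, the ratio tends to zero for all initial states exactly when $\nu$ has full dimension and the noise has no resonance with the closed loop (Theorem~\ref{thm:all}). Third, we give a scalar OCP with coin-tossing noise and variance weight $\gamma$. Started from a deterministic state, it gains an exponential factor for all $\gamma>3$ outside a set of Hausdorff dimension zero, but gains nothing for $\gamma=3+2\sqrt5$ (Theorem~\ref{thm:coin}).

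The proofs build on known tools. The link between smoothed Fisher information and dimension is from \cite{GS,WV}, and the use of entropy across scales for self-similar laws goes back to Garsia \cite{Garsia}. That a small centered convolution moves an absolutely continuous law by less than its own size has been used before on the line; see \cite[Section~4.4.1]{NPPT}. The main new step is an estimate in the opposite direction (Lemma~\ref{lem:inverse}), whose error term can be absorbed by self-similarity.

Section~\ref{sec:setting} states the problem and reduces it to the dominant modes. Section~\ref{sec:transport} contains the transport estimates, and Section~\ref{sec:rates} the main theorem. Arbitrary initial states are treated in Section~\ref{sec:all} and examples in Section~\ref{sec:examples}. Section~\ref{sec:conclusion} lists what remains open.

\medskip\noindent
\textbf{Notation:} We write $|\cdot|$ for the Euclidean norm, $\|\cdot\|_p$ for the $L^p$ norm of a function or random vector, and $X\sim Y$ for equality in law. The characteristic function of $X$ is $\chi_X(t)=\E[e^{it^TX}]$, and $W_2(X,Y)$ is the Wasserstein distance of order two between the laws. In statements about laws, all summands are independent. The vector $G$ is standard normal. Constants $c,C>0$ may change from line to line and never depend on $k$ or $N$, and $a\asymp b$ means $cb\le a\le Cb$.

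\section{Setting and preliminary results}\label{sec:setting}

\subsection{Problem formulation}
As in \cite{SOFBG}, we consider the system
\begin{equation}\label{eq:sys}
  X(k+1)=AX(k)+BU(k)+EW(k)+z,\qquad X(0)=X_0,
\end{equation}
in $\R^n$. The $W(k)$ are i.i.d., square integrable, and independent of $X_0\in L^2$. Each control $U(k)$ is a square-integrable function of $X(0),\dots,X(k)$. We minimize $J_N=\sum_{k=0}^{N-1}\ell(X(k),U(k))$, where
\[
  \ell(X,U)=\E\big[X^TQ_1X+U^TR_1U+c_x^TX+c_u^TU+c_0\big]+\Tr(Q_2\Cov X)+\Tr(R_2\Cov U).
\]
Throughout, $Q_1,Q_2,R_2\ge0$, $R_1>0$, $(A,B)$ is stabilizable, and $(A,Q_1^{1/2})$ is detectable.

Let $K$ and $K_1$ be the stabilizing Riccati gains for the weights $(Q_1+Q_2,R_1+R_2)$ and $(Q_1,R_1)$. The matrices $M=A+BK$ and $M_1=A+BK_1$ have spectral radii $\rho<1$ and $\rho_1<1$. Let $(x^s,u^s)$ be the optimal steady state of the deterministic problem in which $W(k)$ is replaced by its mean. Put
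\[
  \xi_k=E\,(W(k)-\E[W(k)]),\qquad Z=\sum_{j\ge0}M^j\xi_j .
\]
The turnpike of \cite{SOFBG} is the stationary pair
\[
  X^s(k)=x^s+Y^s(k),\qquad U^s(k)=u^s+KY^s(k),\qquad Y^s(k+1)=MY^s(k)+\xi_k,
\]
where $Y^s(0)\sim Z$ and $(X_0,Y^s(0))$ is independent of the noise.

We will use the following splitting of the cost. Write $X=x^s+x+Y$ and $U=u^s+u+V$ with $x,u$ deterministic and $Y,V$ centered. With a Lagrange multiplier $p$ of the steady-state problem,
\begin{equation}\label{eq:split}
\begin{split}
  \ell(X,U)={}&\ell(x^s,u^s)+x^TQ_1x+u^TR_1u+p^T(Ax+Bu-x)\\
  &+\E\big[Y^T(Q_1+Q_2)Y+V^T(R_1+R_2)V\big].
\end{split}
\end{equation}

\subsection{Near-optimal and optimal trajectories}
The results of \cite[Section~4]{SOFBG} concern all controls with
\begin{equation}\label{eq:near}
  J_N\le N\ell(X^s(0),U^s(0))+\delta .
\end{equation}
For these controls, $\|X(k)-X^s(k)\|_2>\eps$ holds at no more than $C(1+\delta)/\eps^2$ times. In this class, passing to $W_2$ cannot improve the order in $\eps$, whatever the noise.

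\begin{proposition}\label{prop:near}
Let $B\ne0$, $X_0=X^s(0)$, and $\delta>0$. For all sufficiently small $\eps$ there are a horizon $N$ and a control satisfying \eqref{eq:near} such that $W_2(X(k),X^s(k))\ge|\E[X(k)]-x^s|>\eps$ for at least $c\delta/\eps^2$ times $k<N$, with $c$ independent of $\eps$.
\end{proposition}

\begin{proof}
Choose $v$ with $|(\Id-M_1)^{-1}Bv|=2$. Let $x(0)=0$ and $x(k+1)=M_1x(k)+\eps Bv$, and apply $U(k)=U^s(k)+K_1x(k)+\eps v$. Then $X(k)=X^s(k)+x(k)$, and $|x(k)|>\eps$ for $k\ge k_0$, where $k_0$ does not depend on $\eps$. By \eqref{eq:split} the excess cost is at most $C(N\eps^2+\eps)$. Take $N=\lfloor\delta/(2C\eps^2)\rfloor$.
\end{proof}

\begin{remark}
In the arXiv version of \cite{SOFBG}, the counting bounds for $W_2$ and for the mean are displayed with $\sqrt\eps$ in place of $\eps^2$. The proofs given there yield $\eps^2$, and Proposition~\ref{prop:near} shows that this is the correct power.
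\end{remark}

We therefore turn to the optimal trajectory $X_N^*$ on the horizon $N$. Define $Y(0)=X_0-\E[X_0]$ and $Y(k+1)=MY(k)+\xi_k$, and introduce the \emph{profiles}
\[
  \bar e(k)=|M_1^k(\E[X_0]-x^s)|,\qquad e(k)=\|M^k(Y(0)-Y^s(0))\|_2,\qquad w(k)=W_2(Y(k),Z).
\]
A routine Riccati argument shows that they describe the entry arc.

\begin{lemma}\label{lem:profiles}
There is $\theta\in(0,1)$ such that, for every $X_0\in L^2$ and uniformly in $0\le k\le N$,
\begin{align*}
  \|X_N^*(k)-X^s(k)\|_2&=\sqrt{\bar e(k)^2+e(k)^2}+O(\theta^{N-k}),\\
  W_2(X_N^*(k),X^s(k))&=\sqrt{\bar e(k)^2+w(k)^2}+O(\theta^{N-k}).
\end{align*}
\end{lemma}

\begin{proof}
By \eqref{eq:split}, the mean and the centered part are optimized separately. With $j$ steps to go, the optimal centered control is $K^{(j)}Y$, where $K^{(j)}$ is the gain from the Riccati recursion with zero terminal weight. The mean solves a deterministic problem with terminal cost $p^Tx(N)$, and its optimal control is $K_1^{(j)}x+v_j$. Here $|v_j|\le C|p_{j-1}|$, with $p_0=p$ and $p_j=(A+BK_1^{(j)})^Tp_{j-1}$.

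By stabilizability and detectability, $K^{(j)}\to K$ and $K_1^{(j)}\to K_1$ exponentially fast \cite[Section~4.4]{AM}. Hence products of consecutive closed-loop matrices decay exponentially in the number of factors. It follows that $v_j\to0$ exponentially and that $X_N^*(k)$ is bounded in $L^2$. So the mean deviation and the centered part satisfy the limiting recursions, with matrices $M_1$ and $M$, up to errors $O(\theta^{N-k})$. Variation of constants gives
\[
  \big\|X_N^*(k)-x^s-M_1^k(\E[X_0]-x^s)-Y(k)\big\|_2\le C\theta^{N-k}.
\]
Finally, each squared distance is the squared distance of the means plus that of the centered variables.
\end{proof}

The term $\bar e(k)$ is common to both distances. It vanishes if $\E[X_0]=x^s$. It is exponentially smaller than $\rho^k$ if $\rho_1<\rho$, which a penalty on the variance of the control can bring about; see Section~\ref{sec:examples}. Our task is thus to compare $w(k)$ with its upper bound $e(k)$.

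\subsection{Dominant modes}
Suppose that the eigenvalues of $M$ of modulus $\rho$ are semisimple, and let $d$ be their number, counted with multiplicity. Then there are a surjective linear map $\Pi:\R^n\to\R^d$ and an orthogonal matrix $\Theta$ such that $\Pi M=\rho\Theta\Pi$ and $M$ has spectral radius less than $\rho$ on $\ker\Pi$. We put $\zeta_j=\Pi\xi_j$ and $Z_*=\Pi Z$, and we denote the law of $Z_*$ by $\nu$.

\begin{assumption}\label{ass}
We have $\rho>0$, the eigenvalues of $M$ of modulus $\rho$ are semisimple, and $\Cov Z_*>0$.
\end{assumption}

This assumption is in force from now on. It holds, for example, if $M\neq0$ is diagonalizable over $\mathbb C$ and $\Cov\xi_0>0$.

\begin{definition}
The initial state is \emph{perturbed stationary} if $Y(0)\sim Z+\Xi$, where the perturbation $\Xi\in L^2$ is centered and independent of $Z$, and $\Cov(\Pi\Xi)>0$.
\end{definition}

We always have $w(k)\le e(k)\le C\rho^k$. Moreover $e(k)\ge c\rho^k\|\Pi(Y(0)-Y^s(0))\|_2$. Hence $e(k)\asymp\rho^k$ whenever $\Cov(\Pi X_0)\neq\Cov Z_*$. This covers deterministic and perturbed stationary initial states. The possible gain is therefore measured by
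\[
  r(k)=\rho^{-k}w(k),\qquad r_*(k)=\rho^{-k}W_2(\Pi Y(k),Z_*).
\]
Let $S_k=\sum_{j=1}^k(\rho\Theta)^{-j}\zeta_j$ and $Z_k=(\rho\Theta)^{-k}Z_*$. Then
\begin{equation}\label{eq:rstar}
  Z_k\sim S_k+Z_*,\qquad r_*(k)=W_2\big(S_k+\Pi Y(0),\,S_k+Z_*\big).
\end{equation}
We often use that adding the same independent vector to both arguments does not increase $W_2$. In particular, $r_*$ is nonincreasing.

\begin{lemma}\label{lem:reduce}
There are $\tau,q\in(0,1)$ such that, for every $X_0\in L^2$,
\[
  c\,r_*(k)\le r(k)\le C\,r_*(\lfloor\tau k\rfloor)+Cq^k .
\]
If $d=n$, then $r(k)\asymp r_*(k)$.
\end{lemma}

\begin{proof}
The first inequality holds because $\Pi$ is Lipschitz, and the last claim because $\Pi$ is invertible if $d=n$. There is $\rho'\in(0,\rho)$ with $|M^ix|\le C\rho^i|\Pi x|+C(\rho')^i|x|$ for all $i$ and $x$. For $j\le k$, couple $Y(j)$ and $Z$ so that their images under $\Pi$ are optimally coupled. Then apply the same noise to both for $k-j$ steps. This gives $w(k)\le C\rho^kr_*(j)+C(\rho')^{k-j}$. Take $j=\lfloor\tau k\rfloor$, where $\tau>0$ is so small that $(\rho')^{1-\tau}<\rho$.
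\end{proof}

\section{Transport and Fisher information}\label{sec:transport}

In this section we estimate how far an independent centered perturbation moves a law. All random vectors take values in $\R^d$ and are square integrable. If $X$ has a density $f$, we set
\[
  H(X)=-\int f\log f,\qquad I(X)=4\|\nabla\sqrt f\|_2^2,\qquad \omega_X(y)=\big\|\sqrt{f(\cdot-y)}-\sqrt f\big\|_2,
\]
with $I(X)=\infty$ unless $\sqrt f$ has a weak gradient in $L^2$. Note that
\begin{equation}\label{eq:omega}
  \omega_X(y)^2\le\|f(\cdot-y)-f\|_1\le2,\qquad \omega_X(y)^2\le\tfrac14|y|^2I(X).
\end{equation}
Adding an independent vector does not decrease $H$ and does not increase $I$. Further, $I$ is invariant under orthogonal maps, $I(aX)=a^{-2}I(X)$, and $I(G)=d$. We also use de Bruijn's identity \cite{CT} and the HWI inequality of Otto and Villani for Lebesgue measure \cite[Chapter~20]{Villani}:
\begin{align}
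  \frac{d}{dt}H(X+tG)&=t\,I(X+tG),\qquad t>0,\label{eq:bruijn}\\
  H(X')-H(X)&\le W_2(X',X)\sqrt{I(X)}.\label{eq:hwi}
\end{align}
The latter is only applied to vectors that have a nondegenerate Gaussian summand.

\begin{lemma}\label{lem:upper}
Let $X$ have a density, let $V$ be centered, and let $D=V-V'$, where $V'$ is an independent copy of $V$. Then
\begin{equation}\label{eq:up1}
  W_2(X+V,X)^2\le\int_0^1\E\big[|D|^2\omega_X(tD)^2\big]\,dt\le4\,I(X)\,\|V\|_4^4 .
\end{equation}
Moreover, for every $X$, with or without a density,
\begin{equation}\label{eq:up2}
  W_2(X+G,X)\le\int_0^1t\sqrt{I(X+tG)}\,dt .
\end{equation}
\end{lemma}

\begin{proof}
Let $\psi^2$ be the density of $X$, with $\psi\ge0$. The density $f_t=\E[\psi(\cdot-tV)^2]$ of $X+tV$ and the flux $j_t=\E[V\psi(\cdot-tV)^2]$ satisfy $\partial_tf_t+\Div j_t=0$ weakly. Hence the $W_2$-speed of the curve $f_t$ is at most $(\int|j_t|^2/f_t)^{1/2}$; see \cite[Theorem~8.3.1]{AGS}. Put $a=\psi(\cdot-tV)$ and $b=\psi(\cdot-tV')$. Since $V$ is centered,
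\[
  j_t=\tfrac12\E[D(a-b)(a+b)].
\]
The Cauchy--Schwarz inequality and $\E[(a+b)^2]\le4f_t$ give
\begin{equation}\label{eq:flux}
  \int|j_t|^2/f_t\le\E\big[|D|^2\omega_X(tD)^2\big].
\end{equation}
This proves the first inequality in \eqref{eq:up1}. The second follows from \eqref{eq:omega} and $\|D\|_4\le2\|V\|_4$. For $V=G$ the flux is $j_t=-t\nabla f_t$, and this expression solves the continuity equation for every $X$. Then $\int|j_t|^2/f_t=t^2I(X+tG)$, which gives \eqref{eq:up2}.
\end{proof}

To reverse these estimates we need to control second derivatives.

\begin{lemma}\label{lem:second}
Let $f$ be the density of $X+\sigma G$, where $\sigma>0$. With $C$ depending only on $d$,
\[
  \|\Delta f/\sqrt f\|_2^2+\|\Delta\sqrt f\|_2^2\le C\sigma^{-2}I\big(X+\tfrac\sigma2G\big).
\]
\end{lemma}

\begin{proof}
Write $f=f_1*f_2$, where $f_1$ is the density of $X+\frac\sigma2G$ and $f_2$ that of $\frac{\sqrt3\sigma}{2}G$. Since $\partial_i\partial_jf=\partial_if_1*\partial_jf_2$, the Cauchy--Schwarz inequality bounds the Frobenius norm of the Hessian by
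\[
  |\nabla^2f|^2\le f\cdot\Big(\frac{|\nabla f_1|^2}{f_1}*\frac{|\nabla f_2|^2}{f_2}\Big).
\]
Therefore
\[
  I_2:=\int|\nabla^2f|^2/f\le\frac{4d}{3\sigma^2}\,I\big(X+\tfrac\sigma2G\big).
\]
The score $\nabla f/f=-\sigma^{-1}\E[G\mid X+\sigma G=\cdot\,]$ has all moments under $f$. In particular, $I_4:=\int|\nabla f|^4/f^3$ is finite. The field $|\nabla f|^2\nabla f/f^2$ is integrable, and so is its divergence
\[
  \frac{|\nabla f|^2\Delta f+2\nabla f^T\nabla^2f\,\nabla f}{f^2}-\frac{2|\nabla f|^4}{f^3}.
\]
The divergence thus has integral zero, which gives $2I_4\le(\sqrt d+2)\sqrt{I_2I_4}$. Hence $I_4\le CI_2$. The claim follows from $|\Delta f|\le\sqrt d\,|\nabla^2f|$ and $\Delta\sqrt f=\Delta f/(2\sqrt f)-|\nabla f|^2/(4f^{3/2})$.
\end{proof}

The next lemma says that a law which is hardly moved by one fixed perturbation has small Fisher information at larger scales, up to an error term.

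\begin{lemma}\label{lem:inverse}
Let $V$ be centered with $\Cov V>0$. There is a constant $C_V$, depending only on the law of $V$, such that for all $X$ and all $\sigma>0$
\[
  I(X+\sigma G)\le C_V\,W_2(X+V,X)^2+C_V\,\sigma^{-2}I\big(X+\tfrac\sigma2G\big).
\]
\end{lemma}

\begin{proof}
Let $f$ be the density of $X+\sigma G$, and put $\psi=\sqrt f$ and $g=\E[f(\cdot-V)]$. Abbreviate $I_\sigma=I(X+\sigma G)$ and $\Delta_V=W_2(X+V,X)$. By \eqref{eq:hwi},
\[
  \Delta_V\sqrt{I_\sigma}\ge H(X+\sigma G+V)-H(X+\sigma G)=\E\int f(x-V)\log\frac{f(x-V)}{g(x)}\,dx .
\]
Relative entropy dominates the squared $L^2$ distance between the square roots of the densities. Moreover, the mean of a random element of $L^2$ minimizes the expected squared distance to it. Hence
\[
  \Delta_V\sqrt{I_\sigma}\ge\E\big\|\psi(\cdot-V)-\sqrt g\big\|_2^2
  \ge\E\big\|\psi(\cdot-V)-\E[\psi(\cdot-V)]\big\|_2^2
  =\int\big(1-|\chi_V|^2\big)|\hat\psi|^2,
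\]
where $\hat\psi$ is the unitary Fourier transform. Since $\Cov V>0$, there is $a>0$ with $1-|\chi_V(t)|^2\ge a|t|^2$ for $|t|\le a$. Splitting the frequencies at $|t|=a$ yields
\[
  \tfrac14I_\sigma=\int|t|^2|\hat\psi(t)|^2dt\le a^{-1}\Delta_V\sqrt{I_\sigma}+a^{-2}\|\Delta\psi\|_2^2 .
\]
The first term on the right is at most $\frac18I_\sigma+2a^{-2}\Delta_V^2$, and $I_\sigma\le d/\sigma^2$ is finite. Lemma~\ref{lem:second} bounds the second term.
\end{proof}

\section{Rates of the Wasserstein turnpike}\label{sec:rates}

We now apply these estimates to the stationary law. The relevant quantity is
\[
  F(h)=h^2\,I(Z_*+hG)\in(0,d],\qquad h>0 .
\]
By scaling,
\begin{equation}\label{eq:scale}
  I(Z_k+\sigma G)=\sigma^{-2}F(\sigma\rho^k).
\end{equation}
The self-similarity of $\nu$ makes $F$ almost monotone.

\begin{lemma}\label{lem:mono}
We have $F(\rho h)\le F(h)$ for all $h>0$, and
\begin{equation}\label{eq:mono}
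  (t/h)^2F(h)\le F(t)\le\rho^{-2}F(h)\qquad\text{for }0<t\le h .
\end{equation}
\end{lemma}

\begin{proof}
Since $Z_*+\rho hG\sim\zeta_0+\rho\Theta(Z_*+hG)$, we have $I(Z_*+\rho hG)\le\rho^{-2}I(Z_*+hG)$. This is the first claim. The left inequality in \eqref{eq:mono} holds because $I(Z_*+tG)$ is nonincreasing in $t$. For the right one, choose $j\ge1$ with $\rho^jh<t\le\rho^{j-1}h$. Then $F(t)\le\rho^{-2}F(\rho^jh)\le\rho^{-2}F(h)$.
\end{proof}

\begin{definition}
Let $H_h$ be the Shannon entropy of $\lfloor Z_*/h\rfloor$, where the integer part is taken in each coordinate. The \emph{information dimension} of $\nu$ is $\dim\nu=\lim_{h\to0}H_h/\log(1/h)$. For $s\in(0,1]$ we call $\nu$ \emph{$s$-regular} if it has a density and $\omega_{Z_*}(y)\le C|y|^s$ for all $y$.
\end{definition}

In particular, $\nu$ is $1$-regular if and only if it has finite Fisher information.

\begin{lemma}\label{lem:F}
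The information dimension of $\nu$ exists, and the following hold.
\begin{enumerate}[(i)]
\item If $\dim\nu=d$, then $F(\rho^k)\to0$. If $\dim\nu<d$, then $\inf_hF(h)>0$.
\item $\sum_kF(\rho^k)<\infty$ if and only if $\nu$ has a density with finite differential entropy.
\item For $s\in(0,1]$, $F(\rho^k)=O(\rho^{2sk})$ if and only if $\nu$ is $s$-regular.
\end{enumerate}
\end{lemma}

\begin{proof}
By \eqref{eq:bruijn},
\begin{equation}\label{eq:entF}
  H(Z_*+G)-H(Z_*+hG)=\int_h^1F(t)\,\frac{dt}t .
\end{equation}
Let $a_k$ be the average of $F$ over $[\rho^{k+1},\rho^k]$ with respect to $dt/t$. By Lemma~\ref{lem:mono}, $a_k$ is nonincreasing and $\rho^2F(\rho^k)\le a_k\le\rho^{-2}F(\rho^k)$.

(i) We use the standard relation $H(Z_*+hG)=d\log h+H_h+O(1)$; cf.\ \cite{GS,WV}. To see it, put $X=Z_*/h$. The difference $H(X+G)-H(G)$ is the mutual information of $X$ and $X+G$. It differs from $H_h$ by the same mutual information given $\lfloor X\rfloor$, minus the entropy of $\lfloor X\rfloor$ given $X+G$. Both terms are bounded in terms of $d$. Dividing \eqref{eq:entF} by $\log(1/h)$ now shows that $\dim\nu$ exists and equals $d-\lim_ka_k$. Together with \eqref{eq:mono} this proves (i).

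(ii) By \eqref{eq:entF}, the series converges if and only if $H(Z_*+hG)$ stays bounded below as $h\to0$. Set $H(Z_*)=-\infty$ if there is no density. We have $H(Z_*+hG)\ge H(Z_*)$, and $H$ is upper semicontinuous with respect to $W_2$. Hence $H(Z_*+hG)\to H(Z_*)$, which proves (ii).

(iii) If $\nu$ is $s$-regular, then \eqref{eq:flux} with $X=Z_*$ and $V=G$ gives $F(t)\le Ct^{2s}$. Conversely, let $F(\rho^k)=O(\rho^{2sk})$. By \eqref{eq:mono}, $F(t)\le Ct^{2s}$ for all $t$. The density $f_t$ of $Z_*+tG$ satisfies $\partial_tf_t=t\Delta f_t$, so Lemma~\ref{lem:second} gives
\[
  \|\partial_t\sqrt{f_t}\|_2\le C\,I\big(Z_*+\tfrac t2G\big)^{1/2}\le Ct^{s-1}.
\]
Thus $\sqrt{f_t}$ has an $L^2$ limit $\psi$ as $t\to0$, with $\|\psi-\sqrt{f_t}\|_2\le Ct^s$. The function $\psi^2$ is a density of $\nu$. By \eqref{eq:omega} we get $\omega_{Z_*}(y)\le Ct^s+C|y|t^{s-1}$, and we take $t=|y|$.
\end{proof}

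We can now prove the main result.

\begin{theorem}\label{thm:main}
Let Assumption~\ref{ass} hold, and let $X_0$ be deterministic or perturbed stationary. Then
\begin{equation}\label{eq:main}
  w(k)\ge c\,\rho^k\sqrt{F(\rho^k)}=c\,\rho^{2k}\sqrt{I(Z_*+\rho^kG)}\qquad\text{for all }k\in\N_0 .
\end{equation}
If $X_0$ is perturbed stationary with $\Xi\in L^4$, then $r_*(k)\asymp\sqrt{F(\rho^k)}$. If in addition $d=n$, then $w(k)\asymp\rho^k\sqrt{F(\rho^k)}$.
\end{theorem}

\begin{proof}
Put $h=\rho^k$. For a perturbed stationary state, \eqref{eq:rstar} gives $r_*(k)=W_2(Z_k+V,Z_k)$ with $V=\Pi\Xi$. For a deterministic state, $r_*(k)=W_2(S_k,Z_k)$. Adding an independent $V\sim Z_*$ to both arguments gives $r_*(k)\ge W_2(Z_k,Z_k+V)$. In both cases $\Cov V>0$. Lemma~\ref{lem:inverse} with $X=Z_k$, together with \eqref{eq:scale} and \eqref{eq:mono}, yields
\[
  F(\sigma h)\le C_V\sigma^2r_*(k)^2+4C_V\sigma^{-2}F(\sigma h/2)\le C_V\sigma^2r_*(k)^2+4C_V(\sigma\rho)^{-2}F(\sigma h).
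\]
Fix $\sigma\ge1$ with $4C_V(\sigma\rho)^{-2}\le\frac12$. The last term is then absorbed on the left, and
\[
  \rho^2F(h)\le F(\sigma h)\le2C_V\sigma^2r_*(k)^2 .
\]
Lemma~\ref{lem:reduce} gives \eqref{eq:main}.

For a perturbed stationary state, the triangle inequality, Lemma~\ref{lem:upper}, and \eqref{eq:scale} give
\begin{equation}\label{eq:mainup}
\begin{split}
  r_*(k)&\le2W_2(Z_k+G,Z_k)+W_2(Z_k+G+V,Z_k+G)\\
  &\le2\int_0^1\sqrt{F(th)}\,dt+2\|V\|_4^2\sqrt{F(h)}\le2\big(\rho^{-1}+\|V\|_4^2\big)\sqrt{F(h)} .
\end{split}
\end{equation}
The last claim follows from Lemma~\ref{lem:reduce}.
\end{proof}

The theorem turns each degree of improvement over the mean-square rate into a regularity property of the turnpike distribution.

\begin{theorem}\label{thm:rates}
Let Assumption~\ref{ass} hold, and let $X_0$ be perturbed stationary.
\begin{enumerate}[(i)]
\item We have $w(k)\ge c\rho^{2k}$. If $\dim\nu<d$, then $w(k)\asymp\rho^k$.
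\item $w(k)=o(\rho^k)$ if and only if $\dim\nu=d$.
\end{enumerate}
If $\Xi\in L^4$, the following hold as well.
\begin{enumerate}[(i)]
\setcounter{enumi}{2}
\item $\sum_k\rho^{-2k}w(k)^2<\infty$ if and only if $\nu$ has a density with finite differential entropy.
\item $\limsup_kw(k)^{1/k}<\rho$ if and only if $\nu$ is $s$-regular for some $s>0$.
\item For $d=n$ and $s\in(0,1]$, $w(k)=O(\rho^{(1+s)k})$ if and only if $\nu$ is $s$-regular.
\end{enumerate}
Statement (i) and all ``only if'' parts also hold for deterministic $X_0$.
\end{theorem}

\begin{proof}
By \eqref{eq:mono}, $F(\rho^k)\ge\rho^{2k}F(1)$. Thus (i) and the ``only if'' parts follow from \eqref{eq:main} and Lemma~\ref{lem:F}. For $\Xi\in L^4$, the ``if'' parts follow from \eqref{eq:mainup} and Lemmas~\ref{lem:reduce} and~\ref{lem:F}. It remains to prove the ``if'' part of (ii) for $\Xi\in L^2$. Approximate $V=\Pi\Xi$ within $\eps$ in $L^2$ by a bounded centered vector. This changes $W_2(Z_k+V,Z_k)$ by at most $\eps$, so \eqref{eq:mainup} gives $\limsup_kr_*(k)\le\eps$. Hence $r_*(k)\to0$, and Lemma~\ref{lem:reduce} applies.
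\end{proof}

\begin{remark}
These statements can be read as bounds on the number of exceptional times. For the initial states above, $e(k)>\eps$ holds at $\log\eps/\log\rho+O(1)$ times as $\eps\to0$. Replacing $e$ by $w$ saves at most half of them, up to a bounded number. If $\dim\nu<d$, it saves only a bounded number.
\end{remark}

\section{Arbitrary initial states}\label{sec:all}

We first show that a dimension deficit prevents any gain for a much larger class of initial states. For $d=1$, this class consists of all $X_0$ for which the variance of $\Pi X_0$ differs from the stationary one.

\begin{theorem}\label{thm:nogain}
Let Assumption~\ref{ass} hold and $\dim\nu<d$. If $\Cov(\Pi X_0)-\Cov Z_*$ is positive or negative definite, then $w(k)\asymp e(k)\asymp\rho^k$.
\end{theorem}

\begin{proof}
Since $r_*$ is nonincreasing, it suffices to rule out $r_*(k)\to0$. Suppose that this convergence holds. Label the two covariance matrices $\Sigma_1,\Sigma_2$ so that $\Sigma_2\ge\Sigma_1+a^2\Id$ with $a>0$, and let $G_i\sim\mathcal N(0,\Sigma_i)$. Let $V_i$ and $V_i'$ be independent copies of $\Pi Y(0)$ and $Z_*$, respectively. Exchanging one summand at a time and using \eqref{eq:rstar}, we get
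\[
  W_2(Z_k+V_1+\dots+V_m,\;Z_k+V_1'+\dots+V_m')\le m\,r_*(k).
\]
Divide by $\sqrt m$ and put $X=Z_k/\sqrt m+G$. The central limit theorem holds in $W_2$, so
\[
  W_2(X+G_1,X+G_2)\le\sqrt m\,r_*(k)+\eps_m,
\]
where $\eps_m\to0$ does not depend on $k$. Since $I(X+G_1)\le d$, inequality \eqref{eq:hwi} gives
\[
  H(X+G_2)-H(X+G_1)\le\sqrt d\,\big(\sqrt m\,r_*(k)+\eps_m\big).
\]
Now let $G'$ be standard normal, and choose $b$ with $b^2\Id\ge\Id+\Sigma_2$. By \eqref{eq:bruijn} and \eqref{eq:scale}, the left side is at least
\[
  \int_0^at\,I(X+G_1+tG')\,dt\ge\frac{a^2}2\,I\big(Z_k/\sqrt m+bG\big)=\frac{a^2}{2b^2}\,F(b\sqrt m\,\rho^k).
\]
Letting first $k\to\infty$ and then $m\to\infty$ gives $\inf F=0$. This contradicts Lemma~\ref{lem:F}(i).
\end{proof}

Full dimension does not guarantee a gain from a deterministic initial state. The finite sums $S_k$ may stay on a lattice although $\nu$ has a density. The next definition captures this second obstruction.

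\begin{definition}
A vector $t\in\R^d\setminus\{0\}$ is a \emph{resonance} if the nonincreasing sequence $|\chi_{S_k}(t)|=\prod_{j=1}^k|\chi_{\zeta_0}(\rho^{-j}\Theta^jt)|$ has a positive limit.
\end{definition}

\begin{theorem}\label{thm:all}
Let Assumption~\ref{ass} hold, and consider the following statements.
\begin{enumerate}[(a)]
\item $w(k)=o(\rho^k)$ for deterministic $X_0$.
\item $w(k)=o(\rho^k)$ for every $X_0\in L^2$.
\item $\dim\nu=d$, and there is no resonance.
\end{enumerate}
Then (a) and (b) are equivalent and imply (c). If (a) fails, then $w(k)\asymp\rho^k$ for deterministic $X_0$. If $\chi_{\zeta_0}$ has at most countably many zeros, all three statements are equivalent. This is the case if $d=1$ and $\E[e^{a|\zeta_0|}]<\infty$ for some $a>0$.
\end{theorem}

\begin{proof}
By Lemma~\ref{lem:reduce}, $w(k)=o(\rho^k)$ is equivalent to $r_*(k)\to0$. Otherwise $w(k)\asymp\rho^k$, since $r_*$ is nonincreasing. The last sentence of the theorem holds because $\chi_{\zeta_0}$ is then real analytic.

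For the implications we use a device from the theory of random walks on groups; cf.\ \cite{Willis}. Let $\mu_k$ be the law of $S_k$. The set
\[
  \Ideal=\{g\in L^1(\R^d;\mathbb C):\|g*\mu_k\|_1\to0\}
\]
is a closed ideal under convolution. Let $\Lambda$ be the set of common zeros of the transforms $\hat g(t)=\int e^{it^Tx}g(x)\,dx$, $g\in\Ideal$. Since $|\hat g(t)\chi_{S_k}(t)|\le\|g*\mu_k\|_1$, the set $\Lambda$ contains $0$ and all resonances. The Wiener--Ditkin theorem \cite[Theorem~7.2.4]{Rudin} states that if $\Lambda$ is countable, then $\Ideal$ contains every $g\in L^1$ with $\hat g=0$ on $\Lambda$. Below, $\phi_\eps$ is the density of $\eps G$.

\emph{Step 1: (a) implies $\Lambda=\{0\}$.} For deterministic $X_0$ we have
\[
  \|(\phi_1-\phi_1*\nu)*\mu_k\|_1\le\|\nabla\phi_1\|_1\,W_2(S_k,S_k+Z_*)=\|\nabla\phi_1\|_1\,r_*(k)\to0 .
\]
Hence $\chi_{Z_*}=1$ on $\Lambda$. Moreover,
\begin{equation}\label{eq:chi}
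  \chi_{Z_*}(t)=\chi_{\zeta_0}(t)\,\chi_{Z_*}(\rho\Theta^Tt).
\end{equation}
So $t\in\Lambda$ implies $|\chi_{Z_*}((\rho\Theta^T)^jt)|=1$ for all $j$. As $\Cov Z_*>0$, we have $|\chi_{Z_*}|<1$ on a punctured neighborhood of $0$. Thus $t=0$.

\emph{Step 2: $\Lambda=\{0\}$ implies (b).} By the Wiener--Ditkin theorem, $\phi_\eps(\cdot-y)-\phi_\eps\in\Ideal$ for all $\eps$ and $y$. By \eqref{eq:omega}, $\omega_{S_k+\eps G}(y)\to0$. The first inequality in \eqref{eq:up1} and dominated convergence give $W_2(S_k+\eps G+V,S_k+\eps G)\to0$ for every centered $V\in L^2$. We apply this to $V=\Pi Y(0)$ and to $V=Z_*$ and obtain $\limsup_kr_*(k)\le2\eps\sqrt d$. Since $\eps$ is arbitrary, (b) follows.

Clearly (b) implies (a). So (a), (b), and $\Lambda=\{0\}$ are equivalent. They exclude resonances, and they imply $\dim\nu=d$ by Theorem~\ref{thm:rates}.

\emph{Step 3: (c) implies $\Lambda=\{0\}$ if $\chi_{\zeta_0}$ has countably many zeros.} By the Cauchy--Schwarz inequality and \eqref{eq:scale},
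\[
  \|(\partial_i\phi_1*\nu)*\mu_k\|_1\le\sqrt{I(Z_k+G)}=\sqrt{F(\rho^k)}\to0,\qquad i=1,\dots,d .
\]
Hence $\chi_{Z_*}=0$ on $\Lambda\setminus\{0\}$. Since $\chi_{Z_*}\ne0$ near the origin, iterating \eqref{eq:chi} shows that its zero set is countable. Thus $\Lambda\setminus\{0\}$ is closed and countable. If it is nonempty, it has an isolated point $t_0$.

Let $\kappa$ be a probability density whose Fourier transform has compact support, and put $g_\lambda(x)=e^{-it_0^Tx}\lambda^{-d}\kappa(x/\lambda)$. For large $\lambda$, the transform $\hat g_\lambda$ equals $1$ at $t_0$ and vanishes on the rest of $\Lambda$. So $g_\lambda-g_{\lambda'}\in\Ideal$ for all large $\lambda,\lambda'$. The norms $\|g*\mu_k\|_1$ are nonincreasing in $k$. Therefore, for every $j$,
\[
  \lim_k\|g_\lambda*\mu_k\|_1=\lim_k\|g_{\lambda'}*\mu_k\|_1\le\|g_{\lambda'}*\mu_j\|_1\le|\chi_{S_j}(t_0)|+\E\|\kappa(\cdot-S_j/\lambda')-\kappa\|_1 .
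\]
Let $\lambda'\to\infty$ and then $j\to\infty$. Since $t_0$ is not a resonance, we get $g_\lambda\in\Ideal$. This contradicts $\hat g_\lambda(t_0)=1$.
\end{proof}

\section{Examples}\label{sec:examples}

The first example extends the known Gaussian case and shows that the bound $\rho^{2k}$ is attained.

\begin{example}
Let $\xi_0,X_0\in L^4$, and suppose that $T_k=\sum_{j<k}M^j\xi_j$ has finite Fisher information on $\R^n$ for some $k=k_0$. For $k\ge k_0$, inequality \eqref{eq:up1} in dimension $n$ gives
\[
  w(k)=W_2(T_k+M^kY(0),T_k+M^kZ)\le2\sqrt{I(T_{k_0})}\,\big(\|M^kY(0)\|_4^2+\|M^kZ\|_4^2\big)\le C\rho^{2k}.
\]
\end{example}

The remaining examples concern the scalar OCP
\begin{equation}\label{eq:ex}
  \min_U\sum_{k=0}^{N-1}\E\big[2X(k)^2+U(k)^2\big]+\gamma\Var U(k)\quad\text{s.t.}\quad X(k+1)=X(k)+U(k)+W(k)
\end{equation}
with $\gamma>0$. The Riccati equations give $M=\rho$ and $M_1=\rho_1$, where
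\[
  \rho+\frac1\rho=2+\frac2{1+\gamma},\qquad \rho_1=2-\sqrt3<\rho .
\]
Thus $\bar e(k)$ is exponentially smaller than $\rho^k$. Assumption~\ref{ass} holds with $d=n=1$ for every nonconstant noise. We have $\rho>1/2$ if and only if $\gamma>3$.

\begin{example}[All intermediate rates]
Fix $q\in(\rho^2,1)$. Let $W(k)$ be zero with probability $q$, and gamma distributed with shape $3$ otherwise. We claim that $w(k)\asymp(\rho\sqrt q)^k$ for deterministic $X_0$. Hence every rate between $\rho^2$ and $\rho$ occurs.

Put $T=\sum_{j<k}\rho^jW(j)$, so that $w(k)=W_2(T,T+\rho^kZ)$. We condition on the first index $j<k$ with $W(j)\neq0$. The gamma law of shape $3$ has finite Fisher information, so the conditional law of $T$ has Fisher information at most $C\rho^{-2j}$. With probability $q^k$ there is no such index. By \eqref{eq:up1} and the convexity of $W_2^2$,
\[
  w(k)^2\le C\sum_{j<k}q^j\rho^{4k-2j}+Cq^k\rho^{2k}\le Cq^k\rho^{2k}.
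\]
Conversely, choose $a>0$ with $\Prob(Z\le-a)>0$. We have $T\ge0$, whereas $T+\rho^kZ\le-a\rho^k$ with probability at least $q^k\Prob(Z\le-a)$. Hence $w(k)^2\ge cq^k\rho^{2k}$.
\end{example}

For finitely supported noise, $\nu$ is a self-similar measure. Such measures are exact dimensional \cite{FH}, so $\dim\nu$ equals the Hausdorff dimension of $\nu$. This makes results from fractal geometry available.

\begin{example}[A slow gain]
Let $\gamma=1/2$, so that $\rho=1/3$, and let $W(k)$ be uniform on $\{0,1,\sqrt2\}$. All parameters are algebraic, and different noise sequences of the same length give different sums $\sum_j3^{-j}W(j)$. In this situation Hochman's theorem \cite{Hochman} says that $\dim\nu$ equals the similarity dimension, which is $1$. By a theorem of Kenyon \cite{Kenyon}, the support of $\nu$ is a Lebesgue null set, because $\sqrt2$ is irrational. If $2\pi\tau$ were a resonance, the distances of $3^j\tau$ and $3^j\tau\sqrt2$ to $\mathbb Z$ would tend to zero. Then both $\tau$ and $\tau\sqrt2$ would be rational, which is impossible. Theorem~\ref{thm:all} now gives $3^kw(k)\to0$ for every $X_0$. However, for deterministic $X_0$ we have $\sum_k(3^kw(k))^2=\infty$ by Theorem~\ref{thm:rates}(iii).
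\end{example}

Finally we consider coin-tossing noise, for which $\nu$ is a Bernoulli convolution. Recall that a Pisot number is a real algebraic integer greater than $1$ whose other conjugates lie in the open unit disk. Integers greater than $1$ are included.

\begin{theorem}\label{thm:coin}
Consider \eqref{eq:ex} with $\Prob(W(k)=1)=\Prob(W(k)=-1)=1/2$.
\begin{enumerate}[(i)]
\item If $\gamma\le3$, or if $1/\rho$ is a Pisot number, then $w(k)\asymp\rho^k$ for deterministic $X_0$. This includes $\gamma=3+2\sqrt5$.
\item If $\gamma>3$ is rational or transcendental, then $w(k)=o(\rho^k)$ for every $X_0\in L^2$.
\item For all $\gamma>3$ outside a set of Hausdorff dimension zero, there is $s>0$ such that $w(k)=O(\rho^{(1+s)k})$ for every $X_0\in L^4$.
\end{enumerate}
\end{theorem}

\begin{proof}
Put $\beta=1/\rho$, so that $\chi_{S_k}(t)=\prod_{j=1}^k\cos(\beta^jt)$.

(i) For $\gamma<3$ we have $\dim\nu\le\log2/\log\beta<1$, and Theorem~\ref{thm:rates} applies. If $\beta$ is a Pisot number, we follow Erd\H os \cite{Erdos}. The distance of $\beta^j$ to $\mathbb Z$ decays geometrically, and $\beta^j\notin\frac12+\mathbb Z$. Hence $t=\pi$ is a resonance, and Theorem~\ref{thm:all} applies. The weights $\gamma=3$ and $\gamma=3+2\sqrt5$ give the Pisot numbers $2$ and $(1+\sqrt5)/2$.

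(ii) For $\rho\in(1/2,1)$, it is known that $\dim\nu=1$ if $\rho$ is transcendental \cite{Varju}. The same holds if $\rho$ is algebraic and not a root of a nonzero polynomial with coefficients in $\{0,\pm1\}$ \cite{Hochman}. A resonance $t$ satisfies $\sum_j\sin^2(\beta^jt)<\infty$, and by Pisot's theorem \cite[Chapter~I]{Salem} this forces $\beta$ to be a Pisot number. Thus statement (c) of Theorem~\ref{thm:all} holds whenever $\beta$ is not an algebraic integer. This is clear for transcendental $\gamma$. For rational $\gamma>3$, the number $\beta\in(1,2)$ is a root of $x^2-ax+1$ with rational $a\in(2,5/2)$. So $\beta$ is either rational or has this minimal polynomial, and in neither case is it an algebraic integer.

(iii) We adapt Shmerkin's splitting argument \cite{Sh14} to finite sums. Choose $m$ with $2^{m-1}\rho^m>1$, and put $\vartheta=\beta^m$. Outside a set of $\rho$ of Hausdorff dimension zero, the following two facts hold.
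\begin{enumerate}[(A)]
\item There is an integer $p\ge3$ such that, for all large $J$ and all $\tau\in[1,\vartheta]$, at least $J/p$ of the numbers $\tau\vartheta^i$, $0\le i<J$, have distance at least $1/p$ from $\mathbb Z$. This is the Erd\H os--Kahane estimate \cite[Proposition~2.2]{Sh14}.
\item The function $\Psi(t)=\prod_{j\ge0,\,m\nmid j}\cos(\rho^jt)$ satisfies $\int_{|t|\le R}|\Psi|^2=O(R^\eta)$ as $R\to\infty$, for every $\eta>0$.
\end{enumerate}
To justify (B), note that $\Psi$ is the characteristic function of a self-similar measure with ratio $\rho^m$ and $2^{m-1}$ equally weighted digits. Outside a set of dimension zero, $\rho$ is exponentially separated \cite{Hochman}. This means that, for some $a>0$ and infinitely many $J$, all nonzero polynomials of degree at most $J$ with coefficients in $\{0,\pm1\}$ have modulus at least $a^J$ at $\rho$. By \cite[Theorem~6.2]{Sh19}, the measure then has correlation dimension $\min\{1,(m-1)\log2/\log\vartheta\}=1$. Its energies of all orders below $1$ are therefore finite, which gives (B). The exceptional sets for the different $m$ form a countable union, and $\gamma\mapsto\rho$ is a diffeomorphism. So the exceptional set of $\gamma$ has dimension zero.

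Let $h=\rho^k$ and $T=\sum_{j<k}\rho^jW(j)$. Write $\chi_T=\Phi_k\Psi_k$, where $\Phi_k$ collects the factors $\cos(\rho^jt)$ with $m\mid j$. Put $\alpha=1/(2p)$, and let $|t|=\pi\tau\vartheta^{J-1}\le h^{-1-\alpha}$ with $\tau\in[1,\vartheta)$. Then $J-1\le(1+\alpha)k/m$. So all but at most $1+\alpha J$ of the numbers $\cos(\pi\tau\vartheta^i)$, $0\le i<J$, are factors of $\Phi_k(t)$. By (A), for large $J$ at least $\alpha J-1$ factors have modulus at most $\cos(\pi/p)$. Hence there is $b\in(0,\alpha/2]$ with
\begin{equation}\label{eq:Phi}
  |\Phi_k(t)|\le C|t|^{-b}\qquad\text{for }0<|t|\le h^{-1-\alpha}.
\end{equation}
Put $\eta=b/2$. The function $|\Psi_k|^2$ is the Fourier transform of a positive measure, and the tent function $(1-h|t|)_+$ has a nonnegative Fourier transform. Therefore $\int|\Psi_k(t)|^2(1-h|t-t_0|)_+\,dt$ is largest at $t_0=0$. Moreover $|\Psi_k|\le C|\Psi|$ on $|t|\le1/h$. By (B),
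\begin{equation}\label{eq:Psi}
  \int_{|t-t_0|\le1/(2h)}|\Psi_k(t)|^2dt\le Ch^{-\eta}\qquad\text{for all }t_0\in\R .
\end{equation}

Now let $\eps=h^{1+\eta}$, and let $\tilde T$ be the sum of $T$ and an independent uniform variable on $[-\eps,\eps]$. By Plancherel's theorem, the density $f$ of $\tilde T$ satisfies
\[
  \|f(\cdot-y)-f\|_2^2\le C\int\min\{1,|ty|^{2b}\}\,|\Phi_k(t)\Psi_k(t)|^2\min\{1,(\eps t)^{-2}\}\,dt .
\]
We divide $\R$ into intervals of length $1/h$ and use \eqref{eq:Psi} on each. By \eqref{eq:Phi}, the range $|t|\le h^{-1-\alpha}$ contributes at most $C|y|^{2b}h^{-2\eta}$. The remaining range contributes at most $Ch^{\alpha-3\eta}$. For $y=hx$, the total is at most $Ch^\eta(1+|x|)^2$. The support of $f$ is bounded uniformly in $k$, so \eqref{eq:omega} and the Cauchy--Schwarz inequality give
\[
  \omega_{\tilde T}(hx)^2\le Ch^{\eta/2}(1+|x|).
\]
By \eqref{eq:up1}, $W_2(\tilde T+hV,\tilde T)\le Ch^{1+\eta/4}$ for $V=Y(0)$ and for $V=Z$. Consequently
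\[
  w(k)=W_2(T+hY(0),T+hZ)\le2\eps+Ch^{1+\eta/4},
\]
which is the claim with $s=\eta/4$.
\end{proof}

\begin{remark}
Both obstructions occur in part (i). For $\gamma=3$, the law $\nu$ is uniform on an interval, so only the resonance prevents a gain; this is the case computed in \cite{BCH}. For $\gamma=3+2\sqrt5$ we have $\dim\nu<1$ by Garsia's work \cite{Garsia}; see also \cite{Varju}. By Theorem~\ref{thm:nogain}, there is then no gain for any initial state whose variance differs from $1/(1-\rho^2)$, even a Gaussian one.
\end{remark}

\section{Conclusion and outlook}\label{sec:conclusion}

We have examined how far the Wasserstein turnpike of \cite{SOFBG} can improve on the mean-square turnpike from which it is derived. For near-optimal controls, the order of the number of exceptional times cannot improve. For optimal trajectories from deterministic or perturbed stationary states, and under Assumption~\ref{ass}, the exponent on the entry arc can at most double. Any gain requires the stationary law of the dominant modes to have full dimension. Thus the Wasserstein rate, unlike the mean-square rate, is not determined by the Riccati equation and the first two moments of the noise.

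Several questions remain open. We have not treated Jordan blocks among the dominant eigenvalues, nor the leaving arc. For deterministic initial states, our lower bound is not always sharp because of resonances, and we have no general formula for the rate. We also do not know whether the condition on the zeros of $\chi_{\zeta_0}$ can be removed from Theorem~\ref{thm:all}.

\end{document}
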